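\documentclass{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\fillBox}{\hfill$\Box$}
\newcommand{\CF}{\mathit{CF}}
\newcommand{\BL}{\mathit{BL}}
\newcommand{\wand}{\mathbin{-\mkern-5mu*}}
\newcommand{\up}{{\uparrow}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\nm}[1]{\langle #1\rangle}
\newcommand{\Min}{\mathit{Min}}
\newcommand{\Max}{\mathit{Max}}
\newcommand{\NEXP}{\textup{\textsc{NExpTime}}}
\newcommand{\NNEXP}{\textup{\textsc{2NExpTime}}}

\title{Common-Future Logic:\\ Deciding Wand-Free Separation Beyond Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

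\begin{document}
\maketitle

\begin{abstract}
We introduce Common-Future Logic, $\CF$, a fragment of first-order logic with a
distinguished transitive relation, equality, and arbitrary further relation
symbols. A block of quantifiers in $\CF$ ranges over the common successors of a
list of elements, and the formula under the block speaks only of the newly
chosen elements. The fragment contains every universal sentence and the axiom
of confluence, and it lacks the finite model property. We prove that its
satisfiability and finite satisfiability problems are decidable and
\NNEXP-complete. The proof indexes a model by tuples of words and then uses
Milliken's tree theorem to obtain a model described by a finite table. We apply
this to Bifurcation Logic, whose fragment without the multiplicative
implication, $\wand$, was shown decidable on trees by Galmiche, Lang, M\'ery,
and Pym. Satisfiability for that fragment is in \NEXP{} on every class of
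rooted partial orders defined by a universal sentence, whether separation is
read as incomparability or as the absence of a common upper bound. For the
second reading, on the class of all rooted partial orders, this bound is tight
and the addition of $\wand$ makes the logic undecidable.
\end{abstract}

\section{Introduction}\label{sec:intro}

We introduce Common-Future Logic, $\CF$, a fragment of first-order logic with a
distinguished transitive relation. Its quantifiers choose a tuple from the
common future of a list of elements and then speak of that tuple alone.
Equality, relation symbols of any arity, and any number of variables may be
used. Our main result is that satisfiability and finite satisfiability for
$\CF$ are decidable and \NNEXP-complete (Theorems~\ref{thm:upper}
and~\ref{thm:lower}).

The motivation comes from the Bifurcation Logic, $\BL$, of Galmiche, Lang,
M\'ery, and Pym~\cite{GLMP25}. Logics of separation usually rest on an
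associative composition of resources, and tend to be undecidable. This is so
for $BI$~\cite{GJKR26} and, given classical negation, for an associative
conjunction alone~\cite{KNSS95}. In $\BL$, the conjunction $\ast$ and its
implication, the wand $\wand$, come instead from a partial order:
$\phi\ast\psi$ asks for two separated futures, one satisfying $\phi$ and the
other $\psi$. The frames of $\BL$ are trees, where `separated' can equally well
mean \emph{incomparable} or \emph{without a common upper bound}. On other
orders these readings differ, and we call them \emph{lax} and \emph{strict},
respectively.

The wand-free formulae of $\BL$ are shown decidable in~\cite{GLMP25}, despite
the failure of the finite model property, by folding a model into a finite tree
with backlinks. That argument depends on the tree. Under the strict reading,
$\neg(\phi\ast\psi)$ demands a common upper bound for every $\phi$-future
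paired with every $\psi$-future, and these upper bounds may in turn need common
upper bounds. Nevertheless, the result itself does not depend on the tree. For
either reading, and on every class of rooted partial orders defined by a
universal sentence, satisfiability of wand-free formulae is in \NEXP{}; positive
occurrences of $\wand$ may also be allowed (Corollary~\ref{cor:bl}). For the
strict reading on all rooted partial orders, the bound is tight
(Theorem~\ref{thm:bl-lower}) and the unrestricted use of $\wand$ leads to
undecidability (Theorem~\ref{thm:undec}).

The closest general result is that of Michaliszyn and Otop~\cite{MO13}: basic
modal logic is decidable on every class of transitive frames defined by a
universal sentence. Our theorem extends this from $\Diamond$ to all the
connectives definable in $\CF$. It also covers, up to equisatisfiability, the
Bernays--Sch\"onfinkel--Ramsey class~\cite{Ram30}.

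The proof has two steps. First, we select witnesses from a model so that each
is named by a term of bounded depth whose parameters are words. The idea of
moving a witness as far up as possible comes from the selection of maximal
points by Fine~\cite{Fine85} and Zakharyaschev~\cite{Zak96}. Here there may be
no maximal points, and we instead move a witness above as many previously
selected elements as possible. This is what stops the demands for common
futures from nesting indefinitely. Second, Milliken's theorem~\cite{Mil79}
makes every relation depend only on the pattern formed by the parameters. Such
a use of a partition theorem in a decision procedure goes back to
Ramsey~\cite{Ram30}; see~\cite{BPT13,KKOT15} for modern forms.

In Section~\ref{sec:logic}, we define $\CF$ and give the translation from
Bifurcation Logic. In Section~\ref{sec:modelling}, we give examples from access
control and discuss further related work. The two steps of the proof occupy
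Sections~\ref{sec:words} and~\ref{sec:decidability}. Section~\ref{sec:lower}
gives the lower bounds and Section~\ref{sec:wand} the undecidability result.
Some questions that we leave open are as follows:
\begin{itemize}[leftmargin=6mm,label=--]\setlength\itemsep{-0.5mm}
\item whether the strict wand-free logic remains decidable when every two
  worlds with an upper bound must have a least one;
\item how to axiomatize the strict wand-free logic of all rooted partial
  orders;
\item which epistemic modalities can be added without losing decidability.
\end{itemize}

\section{Common-Future Logic}\label{sec:logic}

Signatures are relational, may contain nullary symbols, and contain a binary
symbol $\prec$. Models are non-empty and interpret $\prec$ as a transitive
relation, which need be neither reflexive nor irreflexive.

\begin{definition}[Language]\label{def:cf}
The formulae of $\CF$ are built from atomic formulae, including equalities and
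$\top$, by the Boolean connectives and the following rule. If $\bar x$ and
$\bar y$ are disjoint lists of variables, $\bar y$ is non-empty, and $\beta$ is
a formula of $\CF$ whose free variables all occur in $\bar y$, then
\[
(\exists\bar y\succ\bar x)\,\beta \;:=\;
\exists\bar y\,\Bigl(\bigwedge_{i,j}x_i\prec y_j\wedge\beta\Bigr)
\]
is a formula of $\CF$. A sentence is \emph{simple} if each of its quantified
subformulae in which $\bar x$ has length at least two is of the form
$(\exists y\succ x_1,x_2)\top$. \fillBox
\end{definition}

The list $\bar x$ may be empty. Hence $\CF$ contains the existential and
universal closures of its formulae, and every universal sentence is simple. In
particular, we can require $\prec$ to be a partial order. The axiom of
confluence,
$\forall w\forall x_1\forall x_2\,(w\prec x_1\wedge w\prec x_2\rightarrow
(\exists y\succ x_1,x_2)\top)$, is also simple. The restriction on the free
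variables of $\beta$ cannot be dropped, since the axiom
$\forall x\forall y\;x\prec y$ would then give us all of first-order logic.

\begin{definition}[Bifurcation model]\label{def:bl}
A \emph{frame} is a partial order $(W,\leq)$ with a least element, its
\emph{root}. Two worlds are \emph{separated} under the \emph{lax} reading if
they are incomparable, and under the \emph{strict} reading if they have no
common upper bound. Write $R(w,u,v)$ if $w\leq u$, $w\leq v$, and $u$ and $v$
are separated. A \emph{model} adds a valuation of the propositional letters.
The Boolean connectives are classical, $\Diamond$ is $\neg\Box\neg$, and
\[
\begin{array}{lcl}
w\Vdash\Box\phi &\text{iff}& u\Vdash\phi\text{ for all }u\geq w,\\
w\Vdash\phi\ast\psi &\text{iff}&
  u\Vdash\phi\text{ and }v\Vdash\psi\text{ for some }u,v\text{ with }R(w,u,v),\\
w\Vdash\phi\wand\psi &\text{iff}&
  u\Vdash\phi\text{ implies }v\Vdash\psi\text{ for all }u,v\text{ with }R(v,w,u).
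\end{array}
\]
A formula is \emph{satisfiable} if it holds at some world of some model.
\fillBox
\end{definition}

The trees of~\cite{GLMP25} are the frames in which incomparable worlds have no
common upper bound. This condition is universal, and under it both readings
give $\BL$. The lax reading on all frames gives the lax $\BL$
of~\cite{GLMP25}. As observed there, $\Box(\top\ast\top)$ has only infinite
models.

An occurrence of a subformula is \emph{positive} if it lies under an even
number of negations, where the left argument of $\wand$ counts as negated.

\begin{proposition}\label{prop:translation}
Fix either reading. Let $\alpha$ be a universal sentence about $\leq$, and let
$\phi$ and $\gamma$ be formulae in which $\wand$ occurs only positively. One
can compute in polynomial time a simple sentence that has a (finite) model iff
there is a (finite) bifurcation model whose frame satisfies $\alpha$ and in
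which $\phi$ holds somewhere and $\gamma$ everywhere.
\end{proposition}
\begin{proof}
Replace an innermost occurrence of $\chi\wand\psi$ by a fresh letter $p$, and
conjoin $(p\ast\chi)\rightarrow\psi$ to $\gamma$. This conjunct holds
everywhere iff $p\rightarrow(\chi\wand\psi)$ does. Since the occurrence is
positive, the answer is unchanged. Repeating this removes $\wand$.

Now write $\prec$ for $\leq$ and translate letters by unary predicates. The
translation commutes with the Boolean connectives, and
\[
(\Box\psi)^x=\neg(\exists y\succ x)\neg\psi^y,\qquad
(\chi\ast\psi)^x=(\exists y,z\succ x)(\chi^y\wedge\psi^z\wedge\mathit{sep}(y,z)).
\]
Here $\mathit{sep}(y,z)$ is $\neg\,y\prec z\wedge\neg\,z\prec y$ for the lax
reading and $\neg(\exists u\succ y,z)\top$ for the strict one. Take the
conjunction of $\exists x\,\phi^x$, $\forall x\,\gamma^x$, $\alpha$, the axioms
of partial orders, $\exists x\,O(x)$, and
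$\forall x\forall y\,(O(x)\rightarrow x\prec y)$, where $O$ is fresh.
\end{proof}

\section{Modelling With Common-Future Logic}\label{sec:modelling}

In~\cite{GLMP25}, the connective $\ast$ expresses the independence of two
authentications. Some policies of this kind cannot be modelled on trees.

\begin{example}[Authentication and veto]
Let the worlds be a family of non-empty teams of officers, ordered by reverse
inclusion, that contains the whole crew and is closed under non-empty
intersections. Two teams are then strictly separated iff they are disjoint. Let
$p$ mark the teams that can authenticate an order and $q$ those that can veto
it. At the root,
\[
(p\ast p)\wedge(q\ast q)\wedge\neg(p\ast q)
\]
says that each power is held by two disjoint teams and that every
authenticating team meets every veto team. To satisfy it, arrange four officers
in a square, and let $p$ mark the rows and $q$ the columns.

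There is no model on a tree. Each of two incomparable $q$-worlds would be
comparable with each of two incomparable $p$-worlds. Both $q$-worlds would then
lie below the $p$-worlds, and so be comparable. \fillBox
\end{example}

\begin{example}[Agents and quorums]
Give each agent $a$ an indistinguishability relation $\sim_a$, subject to any
finite list of universal axioms. The formula
$(\exists y,z\succ x)(\phi^y\wedge\psi^z\wedge\neg\,y\sim_a z)$ defines a
conjunction $\ast_a$ that asks for two futures that $a$ can tell apart.
Specifications using $\Box$, $\ast$, and the connectives $\ast_a$ translate to
simple sentences. The requirement that any three quorums share a trusted team,
\[
\forall x_1\forall x_2\forall x_3\,\bigl(Q(x_1)\wedge Q(x_2)\wedge Q(x_3)
\rightarrow(\exists y\succ x_1,x_2,x_3)\,\mathit{Trusted}(y)\bigr),
\]
is not simple, but is in $\CF$. \fillBox
\end{example}

Graded modalities on transitive frames~\cite{KP09}, with the grades written in
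unary, also translate to simple sentences. Other decidable first-order logics
with transitivity confine the order to trees~\cite{GS85}, guard all
quantifiers~\cite{ST04}, or allow just two variables~\cite{Mic26}. In contrast
to $\CF$, they can look backwards along the order. On the other hand, none of
them accommodates arbitrary universal axioms in an arbitrary signature.

\section{Presenting Models by Words}\label{sec:words}

We begin with the usual renaming of subformulae.

\begin{lemma}[Normal form]\label{lem:nf}
Every sentence of $\CF$ can be transformed in polynomial time, preserving
satisfiability, finite satisfiability, and simplicity, into an equality-free
sentence
\[
\theta\;=\;\forall\bar z\,\psi\;\wedge\;\bigwedge_{j=1}^{n}
\forall\bar x_j\,\bigl(G_j(\bar x_j)\rightarrow
(\exists\bar y_j\succ\bar x_j)\,\beta_j(\bar y_j)\bigr),
\]
where the $G_j$ are relation symbols, $\psi$ and the $\beta_j$ are
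quantifier-free, and $\forall\bar z\,\psi$ implies that $\prec$ is transitive.
\end{lemma}
\begin{proof}
Replace an innermost subformula $(\exists\bar y\succ\bar x)\beta$ by a fresh
atom $G(\bar x)$ and assert that the two are equivalent. One implication has
the displayed form and the other is universal. After all such replacements, the
original sentence is quantifier-free and can be put into $\psi$, along with
transitivity. Finally, replace equality by a fresh symbol, and add to $\psi$
the axioms making it a congruence. Taking the quotient of a model restores true
equality.
\end{proof}

Fix such a $\theta$. Let $k$ be the maximum of $2$ and the lengths of the
$\bar x_j$, and let $m=1+\sum_j|\bar y_j|$. A \emph{witness} for
$G_j(\bar p)$ is a tuple that satisfies $\beta_j$ and consists of common
$\prec$-successors of the entries of $\bar p$. For words over a finite alphabet
$A$, we write $\sqsubseteq$ for the prefix order and $\varepsilon$ for the
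empty word.

\begin{definition}[Presentation]\label{def:presentation}
Fix a finite non-empty alphabet $A$ and numbers $s,d\geq1$. For
$U\subseteq A^*$, let $P[U]=\{1,\dots,s\}\times U^d$. A set $V$ of words
\emph{continues} $U$ if $U\subseteq V$ and, for all $u\in U$ and $a\in A$,
there is $v\in V$ with $ua\sqsubseteq v$. A \emph{presentation} of $\theta$
over $\Lambda\subseteq A^*$ is a structure with domain $P[\Lambda]$ such that
\begin{enumerate}[label=\textup{(P\arabic*)},leftmargin=11mm]
\setlength\itemsep{-0.5mm}
\item $\forall\bar z\,\psi$ holds;
\item if $U,V\subseteq\Lambda$ are finite and non-empty and $V$ continues $U$,
  then every true atom $G_j(\bar p)$ with entries in $P[U]$ has a witness with
  entries in $P[V]$. \fillBox
\end{enumerate}
\end{definition}

A presentation over $A^*$ is a model of $\theta$, because $U\cup UA$ continues
$U$. The aim of this section is to prove a converse, with bounds on $A$, $s$,
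and $d$.

Let $M$ be a model of $\theta$. For finite $X\subseteq M$, put
$\up X=\{y\mid x\prec y\text{ for all }x\in X\}$, so that $\up\emptyset=M$. We
identify an element with its singleton. Each $\up X$ is closed under
$\prec$-successors.

\begin{definition}[Rank and block]
The set $X$ \emph{sees} $j\in\{1,\dots,n\}$ if some tuple from $\up X$
satisfies $\beta_j$. A set or tuple $B$ \emph{serves} $X$ if, for every $j$ seen
by $X$, some tuple of elements of $B$ that lie in $\up X$ satisfies $\beta_j$.
The \emph{rank} $\rk x$ is the number of indices that $x$ does not see. We
write $x\trianglelefteq y$ if $\rk x=\rk y$ and either $x=y$ or $x\prec y$. A
\emph{block over $b$} is an $m$-tuple from $\{b\}\cup\up b$ that serves $b$.
\fillBox
\end{definition}

By the choice of $m$, there is a block over every $b$, and every non-empty
$\up X$ contains an $m$-tuple that serves $X$. The relation $\trianglelefteq$
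is a preorder.

\begin{lemma}\label{lem:rank}
The following hold in $M$.
\begin{enumerate}[label=\textup{(\arabic*)},leftmargin=8mm]
\setlength\itemsep{-0.5mm}
\item If $x\prec y$, then $\rk x\leq\rk y$; if, moreover, the ranks are equal,
  then $x$ and $y$ see the same indices.
\item Let $r$ be the largest rank in a finite non-empty set $X$. If
  $b\in\up X$ has rank $r$, then every block over $b$ serves $X$.
\item For every $z\in M$ and finite $F\subseteq M$, there is $b$ with
  $z\trianglelefteq b$ that is \emph{settled for $F$}: whenever $b\prec y$ and
  $\rk y=\rk b$, every $x\in F$ with $x\prec y$ satisfies $x\prec b$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), transitivity gives $\up y\subseteq\up x$. For (2), take $x\in X$ of
rank $r$. An index seen by $X$ is seen by $x$, and so by $b$, by (1).
Furthermore, a block over $b$ lies in $\up X$. For (3), choose $b$ with
$z\trianglelefteq b$ so that $\{x\in F\mid x\prec b\}$ is as large as possible.
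Any $y$ as in the statement has $z\trianglelefteq y$, and its set of
predecessors in $F$ contains that of $b$. The two sets are therefore equal.
\end{proof}

\begin{lemma}[Selection]\label{lem:selection}
From $\theta$ one can compute $A$, $s$, and $d$ such that
\begin{itemize}[leftmargin=6mm,label=--]\setlength\itemsep{-0.5mm}
\item if $\theta$ has a model, then it has a presentation over $A^*$;
\item if $\theta$ has a finite model, then it has one with at most $s$
  elements.
\end{itemize}
The numbers $|A|$, $d$, and $\log s$ are bounded by $2^{|\theta|^{O(1)}}$, and
by $|\theta|^{O(1)}$ if $\theta$ is simple.
\end{lemma}
\begin{proof}
Let $A$ be the set of non-empty subsets of $\{1,\dots,m\}$ with at most $k$
elements. Fix a model $M$ and a number $\ell$, and let $\Lambda=A^{\leq\ell}$.

We create finitely many \emph{names}, each with a \emph{value} in $M$. A name
is a term $\nm{\bar p,u,i}$, where $\bar p$ is a list of at most $k$ names
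created earlier, $u\in\Lambda$, and $1\leq i\leq m$. The $m$ names of a
\emph{group} $\nm{\bar p,u,\cdot}$ are created together, by assigning to the
group an $m$-tuple of values. Notions defined for elements of $M$ apply to
names through their values. The rank of a non-empty list is the largest rank of
an entry. A list $\bar p$ of rank $r$ is \emph{flat} if $\up\bar p$ contains an
element of rank $r$. Otherwise it is \emph{steep}, and all elements of
$\up\bar p$ have rank greater than $r$.

\smallskip\noindent\emph{The construction.}
Choose an $m$-tuple that serves $\emptyset$ and assign it to
$\nm{(),u,\cdot}$ for every $u\in\Lambda$. Then carry out stages
$r=0,\dots,n$, each in two parts.
\begin{enumerate}[label=(\alph*),leftmargin=8mm]
\item Consider in turn each flat list $\bar p$ of rank $r$ whose entries exist
  at the start of the stage. For each $u\in\Lambda$, in order of increasing
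  length, first choose an element $z$ of rank $r$ as follows.
  \begin{itemize}[leftmargin=5mm,label=--]
  \item If $u=\varepsilon$, take $z\in\up\bar p$.
  \item If $u=u'a$, let $Y$ be the set of values of the names
    $\nm{\bar p,u',i}$ with $i\in a$. Take $z\in\up Y$ if $\up Y$ has an
    element of rank $r$, and take $z=b(\bar p,u')$ otherwise.
  \end{itemize}
  Next, using Lemma~\ref{lem:rank}(3), choose a \emph{base} $b(\bar p,u)$ with
  $z\trianglelefteq b(\bar p,u)$ that is settled for the values of all the
  names created so far. Assign a block over it to $\nm{\bar p,u,\cdot}$.
\item For each steep list $\bar p$ of rank $r$ with
  $\up\bar p\neq\emptyset$, choose an $m$-tuple from $\up\bar p$ that serves
  $\bar p$. Assign it to $\nm{\bar p,u,\cdot}$ for every $u\in\Lambda$.
\end{enumerate}
In (a), both choices for $u=u'a$ give $b(\bar p,u')\trianglelefteq z$. Hence
$u\sqsubseteq v$ implies $b(\bar p,u)\trianglelefteq b(\bar p,v)$, and all
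these bases have rank $r$ and lie in $\up\bar p$. Names created in (a) have
rank at least $r$, and those created in (b) have rank greater than $r$. Thus no
name of rank at most $r$ is created after part (a) of stage $r$.

\smallskip\noindent\emph{Claim.} If $U,V\subseteq\Lambda$, $U\neq\emptyset$,
and $V$ continues $U$, then every list $\bar p$ of at most $k$ names whose
words lie in $U$ is served by the set of names whose words lie in $V$.

\smallskip
There is nothing to prove if $\up\bar p=\emptyset$. If $\bar p$ is empty or
steep, use $\nm{\bar p,u,\cdot}$ for any $u\in U$. Now let $\bar p$ be flat, of
rank $r$. If its entries existed at the start of stage $r$, then the same group
serves it, by Lemma~\ref{lem:rank}(2).

In the remaining case, let $\nm{\bar q,u,\cdot}$ be the last group created that
contains an entry of $\bar p$. It was created in part (a) of stage $r$, over a
base $b$. Note that $u$ and the words of $\bar q$ lie in $U$. Let $a\in A$ be
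the set of those $i$ for which $\nm{\bar q,u,i}$ occurs in $\bar p$, and let
$Y$ be the set of values of these names. Since $Y$ is a non-empty subset of
$\{b\}\cup\up b$, we have $\up Y\subseteq\up b$.

Take $y\in\up\bar p$ of rank $r$. Then $y\in\up Y$, so $b\prec y$. Let $x$ be
the value of an entry of $\bar p$ outside the group. That entry was created
before $b$ was chosen, and $x\prec y$. As $b$ is settled, $x\prec b$, and so
$\up Y\subseteq\up b\subseteq\up x$. It follows that
\[
\up\bar p=\up Y .
\]
Choose $v\in V$ with $ua\sqsubseteq v$. Since $\up Y$ contains an element of
rank $r$, the base $b(\bar q,ua)$ lies in $\up Y$, and so does $b(\bar q,v)$.
By Lemma~\ref{lem:rank}(2), the group $\nm{\bar q,v,\cdot}$ serves $\bar p$.
This proves the Claim.

\smallskip\noindent\emph{The presentation.}
Each stage adds at most two to the nesting depth of names, which is therefore
at most $2n+3$. So a name has at most $d=(k+1)^{2n+3}$ occurrences of
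subterms, each carrying one word. The \emph{shape} of a name is what remains
when its words are erased. It is determined by listing, for each subterm in
order, the index $i$ and the length of the argument list. Hence there are at
most $s=(m(k+1)+1)^d$ shapes, and we number them by elements of
$\{1,\dots,s\}$.

Define $g\colon P[\Lambda]\to M$ as follows. Given $(t,u_1,\dots,u_d)$, fill
the places of shape $t$ with $u_1,u_2,\dots$, as far as they are needed. If
this yields a name that was created, $g$ returns its value; in all other cases,
$g$ returns the value of $\nm{(),u_1,1}$. For non-empty $U$, the image of
$P[U]$ is precisely the set of values of names whose words lie in $U$.

Pull back all the relations of $M$ along $g$. Then (P1) holds, because $\psi$
is quantifier-free and equality-free. A tuple satisfying $G_j$ in $M$ sees $j$,
so (P2) follows from the Claim. We thus have a presentation over
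$A^{\leq\ell}$ for every $\ell$, with the same $s$ and $d$. There are finitely
many for each $\ell$, and they restrict to presentations for smaller $\ell$.
K\"onig's lemma gives an increasing chain of them, whose union is a
presentation over $A^*$.

\smallskip\noindent\emph{Simple sentences.}
Here $k=2$, so $|A|\leq m^2$. For a list $\bar p$ of length two, (P2) needs
only that one of the available names has its value in $\up\bar p$, if that set
is non-empty. We exploit this by postponing such lists.

Call $x$ \emph{final} if all elements of $\up x$ have the same rank as $x$.
Successors of final elements are final. Every non-empty $\up X$ contains a
final element, namely any of its elements of largest rank. Now change the rank
of every final element to $n+1$. Lemma~\ref{lem:rank}(1) remains true, and so
do (2) and (3), whose proofs use no other property of ranks.

Run stages $0,\dots,n$ for lists of length one only. Add a stage $r=n+1$,
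consisting of part (a) alone. Apply it to the flat lists of length one and rank
$n+1$ and to \emph{all} lists $\bar p$ of length two with
$\up\bar p\neq\emptyset$, in both cases with entries existing at the start of
the stage. A steep list of rank $n+1$ has no common successors, so the Claim
holds as before for lists of length at most one.

Let $\bar p$ have length two, with $\up\bar p\neq\emptyset$. If its entries
existed at the start of the last stage, then the values of
$\nm{\bar p,u,\cdot}$ lie in $\up\bar p$. Otherwise $\bar p$ is flat of rank
$n+1$, and the last case of the Claim applies unchanged. Lists of length two
now occur only at the outermost level of a name. We may therefore take
$d=4n+7$, with $s$ defined from $d$ as before.

\smallskip\noindent\emph{Finite models.}
If $M$ is finite, run the appropriate construction with $\ell=0$, and choose
each base $b$ to be maximal in the preorder $\trianglelefteq$. If $b\prec y$
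and $\rk y=\rk b$, then $y\trianglelefteq b$, and hence $y\prec b$ (also when
$y=b$). So $b$ is settled for $M$. Moreover, in the last case of the Claim,
$y\in\up\bar p$ now gives $b\in\up\bar p$, so the block over $b$ itself serves
$\bar p$. Thus the set of all values contains a witness for every true atom
$G_j$ on that set, and it induces a model of $\theta$. Since a name is now
determined by its shape, this model has at most $s$ elements.
\end{proof}

\section{A Finite Representation and Decidability}\label{sec:decidability}

The relations of a presentation may be arbitrarily complicated. However, (P2)
holds for \emph{every} continuation of $U$, and this leaves us free to thin out
the tree of words.

A \emph{strong embedding} is a map $f$ from $A^{<h}$ or from $A^*$ into $A^*$
that sends words of equal length to words of equal length and satisfies
$f(u)a\sqsubseteq f(ua)$ whenever $ua$ is in its domain. Such a map is
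injective, and $ua\sqsubseteq v$ implies $f(u)a\sqsubseteq f(v)$. Strong
embeddings correspond bijectively to their images, the strong subtrees of
$A^*$.

\begin{theorem}[Milliken~\cite{Mil79}]\label{thm:milliken}
Let $h\geq1$. For every colouring of the strong embeddings $A^{<h}\to A^*$ by
finitely many colours, there is a strong embedding $e\colon A^*\to A^*$ such
that $e\circ f$ has the same colour for all strong embeddings
$f\colon A^{<h}\to A^*$.
\end{theorem}

To apply this to tuples of words, we use a form of the standard envelope
construction (see~\cite[Chapter~6]{Tod10}). Positions in words are numbered
from $0$, and $u\sqcap v$ is the longest common prefix of $u$ and $v$.

\begin{definition}[Compression]
For finite $V\subseteq A^*$, let $L(V)=\{|u\sqcap v|\mid u,v\in V\}$. For
$u\in V$, the word $\kappa_V(u)$ is obtained from $u$ by keeping just the
letters whose positions lie in $L(V)$. \fillBox
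\end{definition}

Since $|u|\in L(V)$, we have $|\kappa_V(u)|<|L(V)|\leq|V|^2$.

\begin{lemma}\label{lem:compression}
Let $V$ be finite and non-empty, and write $\kappa$ for $\kappa_V$.
\begin{enumerate}[label=\textup{(\arabic*)},leftmargin=8mm]
\setlength\itemsep{-0.5mm}
\item The map $\kappa$ is injective and, for $u,v\in V$ and $a\in A$, we have
  $ua\sqsubseteq v$ iff $\kappa(u)a\sqsubseteq\kappa(v)$.
\item If $u\in U\subseteq V$, then
  $\kappa_{\kappa(U)}(\kappa(u))=\kappa_U(u)$.
\item If $h\geq|L(V)|$, then some strong embedding $f\colon A^{<h}\to A^*$
  satisfies $f(\kappa(u))=u$ for all $u\in V$.
\end{enumerate}
\end{lemma}
\begin{proof}
List $L(V)$ as $l_0<l_1<\cdots$. The $i$th letter of $\kappa(u)$ is the $l_i$th
letter of $u$. If $|u\sqcap v|=l_i$, then one of $u$ and $v$ has length $l_i$
or they differ at position $l_i$. In either case,
$|\kappa(u)\sqcap\kappa(v)|=i$. This gives (1). It also gives
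$L(\kappa(U))=\{i\mid l_i\in L(U)\}$, and hence (2).

For (3), extend the list to an increasing sequence of length $h$. We define
$f(w)$, a word of length $l_i$, by induction on $i=|w|$. Say that $u\in V$
\emph{follows} $w$ if $w\sqsubseteq\kappa(u)$; then $|u|\geq l_i$. If some $u$
follows $w$, let $f(w)$ be its prefix of length $l_i$. This does not depend on
$u$, by the previous paragraph. If no word of $V$ follows $w$, then $w$ has the
form $w'a$, and we let $f(w)$ be any extension of $f(w')a$ of length $l_i$. A
word following $w'a$ also follows $w'$, and has the letter $a$ at position
$l_{i-1}$. So $f$ is a strong embedding. Finally, $u$ follows $\kappa(u)$ and
has length $l_{|\kappa(u)|}$, so $f(\kappa(u))=u$.
\end{proof}

A map on words acts on an element $(t,u_1,\dots,u_d)$ of $P[A^*]$ through its
words. It therefore acts on \emph{atoms}, that is, relation symbols applied to
tuples of such elements. The \emph{compression} of an atom is its image under
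$\kappa_V$, where $V$ is the set of words occurring in it.

Let $q$ bound the length of $\bar z$ and all the arities in $\theta$, and put
\[
K=(q+k)\,d\,(1+|A|),\qquad h=K^2 .
\]
A \emph{table} is a structure on the finite set $P[A^{<h}]$. Its
\emph{unfolding} is the structure on $P[A^*]$ in which an atom is true iff its
compression is true in the table. Tables take the place of the models with
backlinks of~\cite{GLMP25}.

\begin{lemma}[Finite representation]\label{lem:table}
If $\theta$ has a presentation over $A^*$, then it has one that is the
unfolding of a table.
\end{lemma}
\begin{proof}
Colour each strong embedding $f\colon A^{<h}\to A^*$ by the table obtained by
pulling back the given presentation along $f$. Take $e$ as in
Theorem~\ref{thm:milliken}, and let $N$ be the pullback along $e$. Then $N$
satisfies (P1). It satisfies (P2) because $e$ maps $P[V]$ onto $P[e(V)]$, and
$e(V)$ continues $e(U)$ whenever $V$ continues $U$.

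All strong embeddings $f\colon A^{<h}\to A^*$ pull $N$ back to the same table.
An atom contains at most $qd\leq K$ words. By Lemma~\ref{lem:compression}(3),
it is the image of its compression under some such $f$. So it is true in $N$
iff its compression is true in that table.
\end{proof}

\begin{lemma}\label{lem:check}
The size of a table, and the time needed to test whether its unfolding is a
presentation of $\theta$, are at most exponential in a polynomial in
$|\theta|$, $|A|$, $d$, and $\log s$.
\end{lemma}
\begin{proof}
A failure of (P1) occurs within some $P[V]$ with $|V|\leq qd$. In a failure of
(P2), we can shrink $U$ to the words of $\bar p$, or to a single word if
$\bar p$ is empty. We can then shrink $V$ to $U$ together with one extension of
each $ua$. In both cases, $|V|\leq K$.

By Lemma~\ref{lem:compression}(2), an atom on $P[V]$ has the same compression
as its image under $\kappa_V$. By Lemma~\ref{lem:compression}(1), $\kappa_V$ is
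therefore an isomorphism between the substructures $P[V]$ and $P[\kappa_V(V)]$
of the unfolding, and it preserves continuation. So it suffices to test the
sets $V\subseteq A^{<h}$ with $|V|\leq K$.

There are at most $(|A|+1)^{hK}$ such sets. Each has at most $2^K$ subsets $U$,
and $|P[V]|\leq sK^d$. The tests quantify over at most $q+k+m$ elements of
$P[V]$ at a time. Finally, a table has at most $(s(|A|+1)^{hd})^q$ entries for
each relation symbol.
\end{proof}

\begin{theorem}[Decidability]\label{thm:upper}
Satisfiability and finite satisfiability for $\CF$ are in \NNEXP. For simple
sentences, both problems are in \NEXP.
\end{theorem}
\begin{proof}
Compute the normal form $\theta$ and the parameters of
Lemma~\ref{lem:selection}. A presentation over $A^*$ is a model. Hence, by
Lemmas~\ref{lem:selection} and~\ref{lem:table}, $\theta$ is satisfiable iff the
unfolding of some table is a presentation. Guess a table and test it. For
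finite satisfiability, guess a structure with at most $s$ elements and evaluate
$\theta$ in it, in time $s^{|\theta|^{O(1)}}$. The bounds follow from
Lemmas~\ref{lem:selection} and~\ref{lem:check}.
\end{proof}

\begin{corollary}\label{cor:bl}
For either reading of separation, the following problem is in \NEXP. Given a
universal sentence $\alpha$ about $\leq$ and formulae $\phi$ and $\gamma$ in
which $\wand$ occurs only positively, is there a bifurcation model whose frame
satisfies $\alpha$ and in which $\phi$ holds somewhere and $\gamma$ everywhere?
The same holds if the model is required to be finite.
\end{corollary}
\begin{proof}
Combine Proposition~\ref{prop:translation} and Theorem~\ref{thm:upper}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

A \emph{domino system} consists of a finite set $T$ of tiles and two relations
$H_1,H_2\subseteq T^2$. Let $I$ be $\mathbb N$ or $\mathbb Z_p$. A
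\emph{tiling} of $I^2$ is a map $\tau\colon I^2\to T$ such that
$(\tau(i,j),\tau(i+1,j))\in H_1$ and $(\tau(i,j),\tau(i,j+1))\in H_2$ for all
$i$ and $j$. Suppose that we are given a domino system, a number $n$ in unary,
and a list $t_0,t_1,\dots$ of at most $n$ tiles. To decide whether
$\mathbb Z_p^2$ has a tiling with the \emph{initial condition} $\tau(i,0)=t_i$
is \NEXP-hard for $p=2^n$ and \NNEXP-hard for $p=2^{2^n}$
\cite[Section~6.1]{BGG97}. Both reductions below produce a formula that has a
finite model if there is such a tiling, and no model otherwise.

\begin{theorem}\label{thm:lower}
Satisfiability and finite satisfiability for $\CF$ are \NNEXP-complete.
Hardness holds even when $\prec$ is a partial order and all other relation
symbols are unary.
\end{theorem}
\begin{proof}
Let $N_h=2^{2^h}$. A predicate $L_h$, for $h\leq n+1$, marks representatives of
the numbers below $N_h$, and a number on level $h+1$ is a pair of numbers on
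level $h$. Take the axioms of partial orders, the sentences
$\exists x\,(L_0x\wedge\Min\,x)$ and $\exists x\,(L_0x\wedge\Max\,x)$, and, for
$h\leq n$ and $c\in\{1,2\}$,
\[
\forall x\,\bigl(L_hx\rightarrow(\exists y\succ x)L_h^cy\bigr),\qquad
\forall x\forall y\,\bigl(L_h^1x\wedge L_h^2y\rightarrow
  (\exists z\succ x,y)L_{h+1}z\bigr).
\]
Pairing, successor, and cyclic successor are expressed by
\begin{align*}
\pi_h(z,x,y)&:=L_hx\wedge L_hy\wedge L_{h+1}z\wedge
  \exists x'\exists y'\,(L_h^1x'\wedge L_h^2y'\wedge
  x\prec x'\prec z\wedge y\prec y'\prec z),\\
\sigma_h(x,y)&:=\exists z\,(\pi_h(z,x,y)\wedge Sz),\\
\nu(x,y)&:=\sigma_n(x,y)\vee(\Max\,x\wedge\Min\,y).
\end{align*}
These existential formulae occur only in antecedents below, so the universal
closures of the following implications can be written as universal sentences.
We add them for all $h$ for which they are defined:
\begin{gather*}
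\pi_h(z,x,y)\wedge\Min\,x\wedge\Min\,y\rightarrow\Min\,z,\qquad
\pi_h(z,x,y)\wedge\Max\,x\wedge\Max\,y\rightarrow\Max\,z,\\
\pi_0(z,x,y)\wedge\Min\,x\wedge\Max\,y\rightarrow Sz,\\
\pi_{h+1}(w,z,z')\wedge\pi_h(z,x,y)\wedge\pi_h(z',x,y')\wedge\sigma_h(y,y')
  \rightarrow Sw,\\
\pi_{h+1}(w,z,z')\wedge\pi_h(z,x,y)\wedge\pi_h(z',x',y')\wedge\sigma_h(x,x')
  \wedge\Max\,y\wedge\Min\,y'\rightarrow Sw.
\end{gather*}
Further universal sentences say that each element of $L_{n+1}$ carries exactly
one tile, and that
\begin{itemize}[leftmargin=6mm,label=--]\setlength\itemsep{-0.5mm}
\item $\pi_n(z,x,y)\wedge\pi_n(z',x',y)\wedge\nu(x,x')$ implies that the tiles
  of $z$ and $z'$ are related by $H_1$;
\item $\pi_n(z,x,y)\wedge\pi_n(z',x,y')\wedge\nu(y,y')$ implies that they are
  related by $H_2$;
\item $\Min\,x_0\wedge\bigwedge_{j<i}\sigma_n(x_j,x_{j+1})\wedge
  \pi_n(z,x_i,x_0)$ implies that $z$ carries $t_i$.
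\end{itemize}

In any model, choose $e_0(0)$ in $L_0\cap\Min$ and $e_0(1)$ in $L_0\cap\Max$.
Recursively, for $i,j<N_h$, choose an element $e_{h+1}(iN_h+j)$ with
$\pi_h(e_{h+1}(iN_h+j),e_h(i),e_h(j))$. By induction on $h\leq n$, the
displayed implications give $\Min\,e_h(0)$, $\Max\,e_h(N_h-1)$, and
$\sigma_h(e_h(i),e_h(i+1))$ for $i<N_h-1$; the last two implications handle
incrementing without and with a carry. Hence the tiles of the elements
$e_{n+1}(iN_n+j)$ form a tiling as required.

Conversely, given a tiling, take one element of $L_h$ for each $i<N_h$. For
$h\leq n$, add two copies $i^1\in L_h^1$ and $i^2\in L_h^2$ above it. Put
$i^1$ and $j^2$ below the element $iN_h+j$ of $L_{h+1}$, and close reflexively
and transitively. Then $\pi_h$ holds just of the intended triples. Let $\Min$
and $\Max$ mark the first and last number of each level, and let $S$ hold of
$iN_h+j\in L_{h+1}$ iff $j=i+1$. Placing the tiles on level $n+1$ gives a
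finite model. The upper bound is Theorem~\ref{thm:upper}.
\end{proof}

\begin{theorem}\label{thm:bl-lower}
Under the strict reading, satisfiability of wand-free formulae is
\NEXP-complete, both on all frames and on finite frames.
\end{theorem}
\begin{proof}
Code the cells $c\in\mathbb Z_{2^n}^2$ by $2n$ bits. Say that a tiled cell
$(c,t)$ \emph{agrees with} $(c',t')$ if the following three conditions hold:
\[
c\neq c'\text{ or }t=t';\qquad
c+(1,0)\neq c'\text{ or }(t,t')\in H_1;\qquad
c+(0,1)\neq c'\text{ or }(t,t')\in H_2 .
\]
Two cells differ iff some bit is $1$ in one and $0$ in the other. So each
condition is a disjunction of polynomially many conjunctions
$\chi(c,t)\wedge\chi'(c',t')$ of Boolean formulae of polynomial size.
Multiplying out the three, we express agreement as
$\bigvee_h(\chi_h(c,t)\wedge\chi_h'(c',t'))$, still of polynomial size.

Use letters $b_1,\dots,b_{2n}$ for the bits, one letter for each tile, and
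letters $b_{2n+1}$, $l_0,\dots,l_{2n+1}$, and $g_h$. Write $l$ for $l_{2n+1}$,
and put $\mathit{left}=l\wedge b_{2n+1}$ and
$\mathit{right}=l\wedge\neg b_{2n+1}$. Our formula is
$l_0\wedge\neg(\mathit{left}\ast\mathit{right})\wedge\Box\gamma$. Here $\gamma$
says that an $l$-world carries exactly one tile and respects the initial
condition, and it has the further conjuncts
\begin{gather*}
l_{i-1}\rightarrow\Diamond(l_i\wedge\Box(l\rightarrow b_i))\wedge
  \Diamond(l_i\wedge\Box(l\rightarrow\neg b_i))\qquad(1\leq i\leq2n+1),\\
\Diamond\textstyle\bigvee_hg_h,\qquad
\mathit{left}\wedge\Diamond g_h\rightarrow\chi_h,\qquad
\mathit{right}\wedge\Diamond g_h\rightarrow\chi'_h .
\end{gather*}

Above a world satisfying the formula, the first line provides a left and a
right world for every cell; fix one of each. Any left world and any right world
among these have a common upper bound. By the second line, both satisfy
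$\Diamond g_h$ for the same $h$, so the first agrees with the second. Their
tiles therefore define one and the same tiling.

Conversely, given a tiling, take the binary tree of depth $2n+1$, with $l_i$
marking depth $i$. Label each leaf by its bits and by the tile of its cell. For
each $h$, add a maximal world, the only one satisfying $g_h$. Put it above the
root, the left leaves satisfying $\chi_h$, and the right leaves satisfying
$\chi_h'$. Every left leaf agrees with every right leaf, so the two share one
of these upper bounds, and the formula holds at the root. The upper bound on
the complexity is Corollary~\ref{cor:bl}.
\end{proof}

\section{The Multiplicative Implication and Undecidability}\label{sec:wand}

A negative occurrence of $\wand$ demands a world in the past, and ranks no
longer control such demands. We show that the restriction to positive
occurrences in Corollary~\ref{cor:bl} cannot be removed, even when there is no
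frame condition.

\begin{theorem}\label{thm:undec}
Under the strict reading, satisfiability of formulae with $\Box$, $\ast$, and
$\wand$ is undecidable, both on all frames and on finite frames.
\end{theorem}
\begin{proof}
The domino systems that tile some $\mathbb Z_p^2$ are recursively inseparable
from those that do not tile $\mathbb N^2$~\cite{GK72,BGG97}. It therefore
suffices to construct a formula that has a finite model in the first case and
no model in the second. We may assume that $|T|\geq2$.

\smallskip\noindent\emph{The formula.}
For integers $i$ and $j$, an \emph{$(i,j)$-clause} is one of the following
non-empty sets of triples, where $l\in\{j-1,j\}$. For even $j$, the clauses are
\begin{enumerate}[label=(E\arabic*),leftmargin=12mm]\setlength\itemsep{-0.5mm}
\item $\{(i,l,t)\mid t\in T\}$;
\item $\{(i,j-1,t'')\mid t''\neq t\}\cup\{(i,j,t'')\mid t''\neq t'\}$, for
  $(t,t')\notin H_2$.
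\end{enumerate}
For odd $j$, they are
\begin{enumerate}[label=(O\arabic*),leftmargin=12mm]\setlength\itemsep{-0.5mm}
\item $\{(i,l,t),(i,l,t')\}$, for $t\neq t'$;
\item $\{(i,j-1,t),(i,j,t')\}$, for $(t,t')\notin H_2$;
\item $\{(i,l,t),(i+1,l,t')\}$, for $(t,t')\notin H_1$.
\end{enumerate}
Read $(i,l,t)$ as the statement $\tau(i,l)=t$. In a tiling, each clause with
even $j$ has a true member and each clause with odd $j$ has a false member.

We use letters $c_i$, $z_i$, $x_j$, $y_j$, and $a_{i,l,t}$, with $i$ taken
modulo $2$ and with $j$ and $l$ taken modulo $4$. Write $\blacklozenge\psi$ for
$\neg(\top\wand\neg\psi)$. It holds at $w$ iff some $\psi$-world lies below
both $w$ and a world separated from $w$. Let $\gamma$ be the conjunction of the
following finitely many formulae, where $a$ ranges over the letters
$a_{i,l,t}$ and $\Gamma$ over the $(i,j)$-clauses:
\begin{gather*}
a\rightarrow\Box a,\qquad
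c_i\rightarrow\blacklozenge z_i\wedge\textstyle\bigwedge_{l,t}\Diamond a_{i,l,t},
\qquad
z_i\rightarrow\Diamond c_{i+1}\wedge\bigwedge_a\neg(a\ast a),\\
z_i\rightarrow\Diamond\bigl(x_j\wedge\Box\Diamond
  \textstyle\bigvee_{\xi\in\Gamma}a_\xi\bigr),\qquad
y_j\rightarrow\neg(y_{j+1}\wand\bot),\qquad
\neg(x_j\ast y_j).
\end{gather*}
Our formula is
$c_0\wedge\blacklozenge\Diamond y_0\wedge(\top\wand\Box\gamma)$.

\smallskip\noindent\emph{From a model to a tiling.}
Suppose that the formula holds at $C_0$. By the second conjunct, some world is
separated from $C_0$. By the third, the root satisfies $\Box\gamma$, so
$\gamma$ holds everywhere. For $i,j\in\mathbb N$, we can therefore choose
worlds $C_i\Vdash c_i$, $Z_i\Vdash z_i$, and $Y_j\Vdash y_j$ such that
$Z_i\leq C_i$, $Z_i\leq C_{i+1}$, and $Y_j$ is separated from $Y_{j+1}$. Say
that $Y_j$ \emph{hits} $(i,l,t)$ if some world above both $Y_j$ and $C_i$
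satisfies $a_{i,l,t}$. We need two facts.

First, $Y_j$ and $Y_{j+1}$ never hit the same triple $(i,l,t)$. Otherwise, as
$Z_i\Vdash\neg(a_{i,l,t}\ast a_{i,l,t})$, the two worlds involved would have a
common upper bound, which would lie above $Y_j$ and $Y_{j+1}$.

Second, $Y_j$ hits a member of each $(i,j)$-clause $\Gamma$. Indeed, take
$X\geq Z_i$ satisfying $x_j\wedge\Box\Diamond\bigvee_{\xi\in\Gamma}a_\xi$.
Since the root satisfies $\neg(x_j\ast y_j)$, the worlds $X$ and $Y_j$ have a
common upper bound. Above it is a world $u\Vdash a_\xi$, for some
$\xi=(i',l,t)\in\Gamma$. There is also a world $u'\geq C_{i'}$ satisfying
$a_\xi$. As $i'\in\{i,i+1\}$, both lie above $Z_i$, and so they have a common
upper bound. It satisfies $a_\xi$ and lies above $Y_j$ and $C_{i'}$.

For $i,l\geq0$, declare $(i,l,t)$ \emph{true} if it is hit by whichever of
$Y_l$ and $Y_{l+1}$ has even index. Consider the clauses whose triples have
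non-negative coordinates. By the two facts, such a clause has a true member if
$j$ is even and a false member if $j$ is odd. By (E1) and (O1), each cell
$(i,l)$ has exactly one true tile. By (O3), these tiles respect $H_1$, and by
(E2) and (O2), they respect $H_2$.

\smallskip\noindent\emph{From a periodic tiling to a finite model.}
Let $\tau$ tile $\mathbb Z_p^2$; by repeating it, we may assume that $4$
divides $p$. For $i,j\in\mathbb Z_p$, take worlds $C_i$, $Z_i$, and $Y_j$, and
a world $X_{i,j,\Gamma}$ for each $(i,j)$-clause $\Gamma$. These satisfy just
the letters $c_i$, $z_i$, $y_j$, and $x_j$, respectively. For
$i\in\mathbb Z_p$, $l\in\mathbb Z_4$, and $t\in T$, take a maximal world
$A_{i,l,t}$ satisfying just $a_{i,l,t}$. Add a root satisfying no letter, and
generate the order as follows:
\begin{itemize}[leftmargin=6mm,label=--]\setlength\itemsep{-0.5mm}
\item $Z_i$ lies below $C_i$, $C_{i+1}$, and every $X_{i,j,\Gamma}$;
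\item $C_i$ lies below every $A_{i,l,t}$, and $X_{i,j,\Gamma}$ below every
  $A_\xi$ with $\xi\in\Gamma$;
\item for $l\in\{j-1,j\}\subseteq\mathbb Z_p$, the world $Y_j$ lies below
  $A_{i,\,l\bmod4,\,t}$ if $j$ is even and $t=\tau(i,l)$, or if $j$ is odd and
  $t\neq\tau(i,l)$.
\end{itemize}
The worlds $C_i$ and $C_{i+1}$ are separated, which gives $\blacklozenge z_i$
and $\blacklozenge\Diamond y_0$ at $C_i$. Each letter $a$ holds at exactly one
world above $Z_i$, which gives $\neg(a\ast a)$. A common upper bound of $Y_j$
and $Y_{j+1}$ would be some $A_{i,\,j\bmod4,\,t}$ with both $t=\tau(i,j)$ and
$t\neq\tau(i,j)$, so these worlds are separated.

Finally, let $j'\equiv j\pmod4$. Shifting an $(i,j)$-clause $\Gamma$ gives an
$(i,j')$-clause that determines the same worlds $A_\xi$. Under $\tau$, it has a
true member if $j'$ is even and a false member if $j'$ is odd. Hence
$X_{i,j,\Gamma}$ and $Y_{j'}$ have a common upper bound, and
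$\neg(x_j\ast y_j)$ holds everywhere. The other conjuncts of $\gamma$ are
immediate from the definition of the order, so the formula holds at $C_0$.
\end{proof}

\end{document}
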